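# The Exact Tradeoff Between Model Propagation and Regret in Adapting to Changes in Agent Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When another agent changes its behavior, a learner can correct its old policy by propagating the change through a transition model. We determine how much regret remains after a given amount of propagation, for KL-regularized problems with arbitrarily many states. Let $B$ measure the size of the change, and let
$$\varphi(B)=\ln\frac{e^B-1}{B}+\frac{B}{e^B-1}-1 .$$
Suppose the learner may make $H^a$ model calls per stage, where $H$ is the horizon and $a>0$ is not an integer. We prove that, as $H\to\infty$, the minimax regret converges to the $\lceil a\rceil$-fold iterate of $\varphi$ at $B$. The tradeoff is thus a staircase whose positions and heights are known exactly. The upper bound rests on an identity that converts a problem of size $B$ into one of size arbitrarily close to $\varphi(B)$, using one bit of memory. The lower bound holds for all adaptive algorithms, even when both agents have two actions and the reference critic is exact. The same formula holds for regularized planning from scratch.

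## I. Introduction

A policy trained against one opponent or teammate loses performance when that agent behaves differently. Shi, Shishika and Wang [1] repair it using the derivative of the optimal policy with respect to a behavioral parameter. Because propagating this derivative over the whole horizon is expensive, they truncate the propagation and bound the resulting error.

Their bounds describe one method. They leave open whether a different use of the same model, policy and critic could adapt more accurately at the same cost, and what it costs to go beyond first order. We answer both questions for KL-regularized objectives. For a small change of size $B$, direct transfer has worst-case regret about $B^2/8$. With about $H$ model calls per stage, the best possible regret is about $B^4/512$, and it stays there until the budget reaches about $H^2$. Each further factor of $H$ applies $\varphi$ once more.

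*Literature review:* Sparse sampling [2] plans at a cost that is independent of the number of states but exponential in the horizon. With entropy regularization, SmoothCruiser [3] estimates values using $\widetilde O(\epsilon^{-4})$ calls, where the hidden constants and logarithmic exponent depend on the discount factor. Soft policy iteration converges locally quadratically [4], [5], but those results count exact policy evaluations. The sharp sample complexities in [6] grow with the number of states. For deterministic transitions, the optimum is an exponential tilt of the trajectory law [7] and can be obtained by rejection sampling; see [8] for related oracle complexity. A stochastic second agent prevents this, since the learner cannot tilt that agent's moves.

The closest precedent for our method is due to Chen and Goldberg [9], who repeatedly reduce an optimal stopping problem to a smaller one and iterate a prophet inequality. Our analogue of that inequality is Specht's reverse arithmetic–geometric mean inequality [10], whose sharp constant is $e^{\varphi(B)}$. The implementation uses Bernoulli races [11] and randomized truncation [12]. In the lower bound, charging a query by the squared change in a posterior bias follows Ben-David and Blais [13]. The change of variables in the Appendix is in the spirit of the Mermin–Wagner argument [14].

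***Contributions:***

(i) *Range reduction.* We give an exact identity that shrinks the size of an adaptation problem, and implement it at a cost factor $O(H\ln^2H)$.

(ii) *A matching lower bound.* We construct environments in which every application of $\varphi$ requires a factor $H/\ln^7H$.

(iii) *The exact tradeoff.* We obtain the limiting minimax regret at every polynomial budget outside polylogarithmic windows around the integer powers of $H$. This gives the exact horizon exponent for every accuracy and every size of change.

## II. Problem Formulation

### A. Regularized Interactive-Agent MDP

We use the interaction model of [1]. At each stage the learner acts, and then the other agent acts according to $\psi(\cdot\,;\kappa)$. This induces a kernel $P_\kappa(s'\mid s,a)$. The state and action spaces are finite but arbitrarily large, the state records the stage, and $s_0$ is fixed. The objective is
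$$J(\pi;\kappa)=\mathbb E\sum_{t=0}^{H-1}\Big[r(s_t,a_t,s_{t+1})-\mathrm{KL}\big(\pi_t\,\|\,\bar\pi(\cdot\mid s_t)\big)\Big].\tag{1}$$
Here $\bar\pi$ is a fixed policy with full support, and $\pi_t$ is the law of $a_t$ given the observed history, averaged over any internal randomness of the learner. Rewards are measured in units of the regularization weight. The regularizer makes the optimal policy unique and smooth in the kernel, a role played in [1] by a negative definite Hessian.

For a distribution $K$ and a function $W$, write $KW$ for the expectation and $K^W$ for the distribution proportional to $Ke^W$. For every distribution $\pi$,
$$\pi W-\mathrm{KL}(\pi\|K)=\ln Ke^W-\mathrm{KL}(\pi\|K^W).\tag{2}$$
Hence the optimal values satisfy $V=\ln\bar\pi e^{Q}$ and $Q=P_\kappa(r+V)$, with $V=0$ at stage $H$. The optimal policy is $\bar\pi^{Q}$. Let $V_{\rm old}$ and $\pi_{\rm old}$ denote the optimal value and policy at $\kappa_{\rm old}$.

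### B. Size of a Behavioral Change

Let $\kappa_{\rm new}=\kappa_{\rm old}+\Delta\kappa$. The *depth-one effect* of the change is
$$g(s,a)=\sum_{s'}(P_{\kappa_{\rm new}}-P_{\kappa_{\rm old}})(s'\mid s,a)\,\big[r(s,a,s')+V_{\rm old}(s')\big].$$
For the mixtures $\psi=(1-\kappa)\psi_0+\kappa\psi_1$ used in [1], this is exactly $\Delta\kappa$ times the depth-one derivative of the action value. Applying (2) at each stage and telescoping $V_{\rm old}$, as in reward shaping [15], gives
$$J(\pi;\kappa_{\rm new})=V_{\rm old}(s_0)+\mathbb E\sum_t\big[g(s_t,a_t)-\mathrm{KL}(\pi_t\|\pi_{\rm old})\big].\tag{3}$$

**Assumption 1 (Available Information and Size of the Change).**

(i) A *model call* at a state $s$ returns $\pi_{\rm old}(\cdot\mid s)$, the transitions out of $s$ as functions of $\kappa$, their rewards, and $V_{\rm old}$ at the successors. A call can be made at any state that has been visited or returned by an earlier call.

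(ii) On every trajectory of the target environment, $\sum_t g(s_t,a_t)$ lies in a known interval $[g_-,g_-+B]$.

A call in (i) is one step of model propagation. Our algorithm needs only samples from $\pi_{\rm old}$ and $P_{\kappa_{\rm new}}$, together with the values of $g$. For a fixed mixture model, (ii) holds with $B$ proportional to $|\Delta\kappa|$.

### C. Problem of Interest

An algorithm plays one episode in the target environment. It has *budget* $N$ if it makes at most $HN$ calls in expectation on every instance. It may spend them at any time. Its *regret* is $\max_\pi J(\pi;\kappa_{\rm new})$ minus the value of the policy it induces.

**Problem 1 (Optimal Adaptation).** Determine $\mathcal R_H(B,N)$, the infimum over algorithms with budget $N$ of the worst-case regret under Assumption 1.

Throughout, $H$ is large, and $C,c$ denote positive constants that do not depend on $H$ or on the instance.

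## III. Method

### A. Range-Reduction Identity

A *task* of range $B$ and length $n$ is a finite Markov chain $z_0,\dots,z_n$ with fixed $z_0$, kernels $K_t$, and terminal reward $R(z_n)\in\{0,B\}$. Each step is labeled *controlled* or *passive*. At a controlled step, a policy replaces $K_t$ by a history-dependent law $\pi_t$ and pays $\mathrm{KL}(\pi_t\|K_t)$. The *base policy* keeps every $K_t$.

By (3), adaptation is a task of length $2H+1$, up to an additive constant. Controlled steps use $\pi_{\rm old}$, passive steps use $P_{\kappa_{\rm new}}$, and the state stores the running sum of $g$. A last passive step awards $B$ with probability $(\sum_t g-g_-)/B$.

Let $p_t(z)$ be the probability that the base policy earns $B$ from $z$ at step $t$. Define
$$L_t=Bp_t,\qquad U_t=\ln\big(1+(e^B-1)p_t\big).$$
Then $K_tL_{t+1}=L_t$ and $K_te^{U_{t+1}}=e^{U_t}$. Maximizing over $p$ gives
$$0\le U_t-L_t\le\max_{0\le p\le1}\big[\ln(1+(e^B-1)p)-Bp\big]=\varphi(B).\tag{4}$$
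The base policy has value $L_0$. By (2), applied to trajectory laws, no policy has value above $U_0$. *The base policy therefore has regret at most $\varphi(B)$.*

To iterate this bound, fix $B'>\varphi(B)$ and set
$$W^0_t=L_t,\qquad W^1_t=U_t-B',\qquad \Gamma_t=W^0_t-W^1_t\in[B'-\varphi(B),\,B'].$$
Let $Y=L_{t+1}$ at a controlled step and $Y=U_{t+1}$ at a passive step. Define
$$\rho_t=\ln K_te^{Y}-K_tY\in[0,B],\qquad q_t=\frac{\rho_t}{\rho_t+\Gamma_t}.\tag{5}$$

The *reduced task* adds a bit $\sigma$ to the state, initially $0$. It replaces step $t$ by two steps.

1. A passive step *marks* $t$ with probability $q_t(z_t)$. A mark sets $\sigma=1$ if $t$ is controlled and $\sigma=0$ if $t$ is passive. Without a mark, $\sigma$ is unchanged.
2. The original step follows, with its original label. Its kernel is $K_t$ if it is passive, and $K'_t=K_t^{W^\sigma_{t+1}}$ if it is controlled.

The terminal reward is $B'\sigma$. The reduced task thus has range $B'$ and length $2n$, and it pays out when the last marked step was a controlled one.

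**Lemma 1 (Range Reduction).** For every policy of the reduced task,
$$\mathbb E\Big[R-\sum\mathrm{KL}(\pi_t\|K_t)\Big]=L_0+\mathbb E\Big[B'\sigma-\sum\mathrm{KL}(\pi_t\|K'_t)\Big],\tag{6}$$
where the sums run over controlled steps. Suppose instead that the marking probabilities are only within $\zeta$ of $q_t$. Then a policy with regret $\epsilon$ in the reduced task induces a policy with regret at most $\epsilon+2n(B+B')\zeta$ in the original task.

*Proof.* Let $\mathcal TW=\ln K_te^W$ at controlled steps and $\mathcal TW=K_tW$ at passive steps. Then
$$\begin{array}{lll}\text{controlled:}&\mathcal TW^0_{t+1}=W^0_t+\rho_t,&\mathcal TW^1_{t+1}=W^1_t,\\ \text{passive:}&\mathcal TW^0_{t+1}=W^0_t,&\mathcal TW^1_{t+1}=W^1_t-\rho_t.\end{array}$$
Let $\sigma$ and $\sigma'$ be the bit before and after marking. Since $(1-q_t)\rho_t=q_t\Gamma_t$, in all four cases
$$\mathbb E\big[\mathcal TW^{\sigma'}_{t+1}(z_t)\mid\text{past}\big]=W^\sigma_t(z_t).\tag{7}$$
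By (2) and (7), the expected increment of $W^\sigma$ is $\mathbb E[\mathrm{KL}(\pi_t\|K_t)-\mathrm{KL}(\pi_t\|K'_t)]$ over a controlled step, and zero over a passive one. The process starts at $L_0$ and ends at $R-B'\sigma$. Summing the increments proves (6).

An error $\zeta$ in $q_t$ changes (7) by at most $(\rho_t+\Gamma_t)\zeta$. So (6) still holds within $n(B+B')\zeta$. The original optimal policy is admissible in the reduced task. Hence the original optimum is at most $L_0$ plus the reduced optimum, up to this error.

Conversely, a reduced policy can be run in the original task by simulating $\sigma$ internally. Averaging over the internal history preserves the law of the original trajectory and, by convexity, does not increase the KL cost. The induced value is therefore at least the left side of (6). $\blacksquare$

### B. Implementation by Rollouts

The marking probabilities can be of order $1/H$, so estimating each of them would be too costly. We instead generate the marks directly. An *$x$-coin* is a random bit with mean $x$.

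**Lemma 2 (Cost of a Reduction).** Fix $B$ and $B'>\varphi(B)$. Suppose every step of a task of length $n$ can be sampled with at most $N$ calls in expectation. Then there are marking probabilities within $CH^{-2}$ of $q_t$ for which every step of the reduced task can be sampled with at most $CnN\ln^2H$ calls in expectation.

*Proof.* We count rollouts of the base policy. Each costs at most $nN$ calls in expectation, and all use fresh randomness.

*Coins for $L/B$ and $U/B$.* One rollout gives an $(L/B)$-coin. For $U$, draw $i\ge1$ with probability $(1-e^{-B})^i/(iB)$, run $i$ rollouts, and report whether any earns $B$. The success probability is
$$1+B^{-1}\ln\big(1-(1-p)(1-e^{-B})\big)=U/B,$$
and $i$ has bounded mean.

*Tilted sampling.* Let $Y\in\{L_{t+1},U_{t+1}\}$ and $\mu\in[0,1]$. Draw $z'\sim K_t$, toss a Poisson$(\mu B)$ number of $(Y(z')/B)$-coins, and accept if all equal one. The acceptance probability is $e^{\mu(Y(z')-B)}\ge e^{-B}$. Repeating until acceptance samples $K_t^{\mu Y}$ exactly, with $O(1)$ rollouts in expectation. Taking $\mu=1$ samples $K'_t$.

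*A coin for a square.* Suppose we can sample a variable in $[-1,1]$ with mean $x$. Start at level $j=0$, and let $j_{\max}=\lceil\log_2H\rceil$. At level $j$, form three independent averages $A_j,A'_j,A''_j$ of $4^j\lceil100\ln H\rceil$ samples each.

- If $|A_j|\ge2^{-j}$, output a coin whose mean is $4^jA'_jA''_j/8$, clipped to $[0,1]$.
- Otherwise, if $j<j_{\max}$, continue to level $j+1$ with probability $1/4$.
- In all remaining cases, output zero.

This takes $O(\ln^2H)$ samples in expectation. To find its mean, draw all the averages in advance, and let $j^*$ be the first level with $|A_j|\ge2^{-j}$. The procedure reaches that level with probability $4^{-j^*}$. Without clipping, the mean would therefore be $(x^2/8)\Pr(j^*\text{ exists})$.

By Hoeffding's inequality, every level-$j$ average is within $2^{-j}/4$ of $x$, outside an event of probability $O(H^{-3}\ln H)$. That event contributes an error of the same order. Outside it, if $j^*$ exists, then $\frac342^{-j^*}\le|x|\le\frac522^{-j^*}$, and no clipping occurs. If $j^*$ does not exist, then $|x|\le5/(4H)$. The output thus has mean $x^2/8+O(H^{-2})$.

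*Marking.* Taylor's formula for $\mu\mapsto\ln K_te^{\mu Y}$ gives
$$\rho_t=\int_0^1(1-\mu)\operatorname{Var}_{K_t^{\mu Y}}(Y)\,d\mu=\tfrac14\,\mathbb E\big(Y(z')-Y(z'')\big)^2.$$
Here $\mu$ has density $2(1-\mu)$, and $z',z''$ are independent draws from $K_t^{\mu Y}$. Apply the square coin to the difference of a $(Y(z')/B)$-coin and a $(Y(z'')/B)$-coin. The result has mean $\rho_t/(2B^2)+O(H^{-2})$. With $C_0=2B^2+2B'$, thinning gives a coin of mean $\rho_t/C_0+O(H^{-2})$.

The coins for $L$ and $U$ also give bounded unbiased estimates of $\Gamma_t/C_0\in[c,1/2]$. Average $\lceil\ln^2H\rceil$ of them, clip to $[0,1]$, and toss a coin with that mean. By Hoeffding's inequality its mean is $\Gamma_t/C_0+O(H^{-2})$.

Now repeatedly choose one of these two coins uniformly and toss it, until a toss equals one. Mark the step if that toss came from the $\rho$-coin. Since $\Gamma_t\ge c$, this takes $O(1)$ rounds in expectation and marks with probability $q_t+O(H^{-2})$. $\blacksquare$

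The *level-$k$ algorithm* applies the reduction $k$ times and plays the base policy of the last task. Level zero is direct transfer.

## IV. Regret Analysis

Write $\varphi^{\circ j}$ for the $j$-fold iterate of $\varphi$.

**Theorem 1 (Exact Tradeoff).** Fix $B>0$ and an integer $k\ge0$, and let $N$ depend on $H$.

(a) If $N/(H\ln^2H)^k\to\infty$, then $\limsup_{H\to\infty}\mathcal R_H(B,N)\le\varphi^{\circ(k+1)}(B)$.

(b) If $N/(H/\ln^7H)^{k+1}\to0$, then $\liminf_{H\to\infty}\mathcal R_H(B,N)\ge\varphi^{\circ(k+1)}(B)$. This holds already for mixture behaviors with two actions per agent.

In particular, for every noninteger $a>0$,
$$\lim_{H\to\infty}\mathcal R_H(B,H^a)=\varphi^{\circ\lceil a\rceil}(B).$$

### A. Upper Bound

*Proof of (a).* Fix $\eta>0$, and use the ranges $B_0=B$ and $B_{j+1}=\varphi(B_j)+\eta$. All $k+1$ tasks have length $O(H)$. By Lemma 2, the level-$k$ algorithm has budget $C(H\ln^2H)^k$, which is at most $N$ for large $H$. By (4) and Lemma 1, its regret is at most $\varphi(B_k)+C/H$. Let $H\to\infty$ and then $\eta\to0$. $\blacksquare$

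### B. Hard Environments

The construction hides whether the variation in future reward is driven by the learner's moves or by the other agent's. The two cases differ in value by the gap in (4), and we nest this choice $k+1$ times.

Put
$$\ell=\ln H,\qquad d=2^{\lceil6\log_2H\rceil},\qquad m=\Big\lfloor\frac{H}{4(k+1)\log_2d}\Big\rfloor,\qquad v=\frac1m.$$
Thus $m\asymp H/\ell$. A *layer* is a complete $d$-ary tree of depth $2m$, with leaf set $\mathbb L$. The learner chooses the child at even depths. The other agent chooses it uniformly at odd depths, for every $\kappa$. Each choice is spelled out in $\log_2d$ stages by one agent's binary actions, while the actions of the remaining agent are ignored. With $\bar\pi$ uniform, the optimal value of a node is the log-mean-exp of its children's values at even depths, and their mean at odd depths.

An episode crosses $k+1$ layers in at most $H/2$ stages, which selects an address $\alpha\in\mathbb L^{k+1}$. It then follows a deterministic corridor belonging to $\alpha$. At the last stage, the other agent plays $+1$ with probability $\kappa$ and $-1$ otherwise. The only reward is $B$, paid if this action equals a hidden entry $x_\alpha\in\{\pm1\}$.

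Take $\kappa_{\rm old}=1/2$ and $\kappa_{\rm new}=1$. Then $\pi_{\rm old}$ is uniform, $V_{\rm old}=B/2$ before stage $H$, and $\sum_tg=\pm B/2$. Assumption 1 holds, and the target value of address $\alpha$ is $B\mathbf 1\{x_\alpha=1\}$. Only a call at the end of a corridor reveals anything about the array $(x_\alpha)$.

To choose the array, give each nonroot node of a layer an independent standard Gaussian $\xi$. For $\lambda\in[0,1]$, an odd-depth node $u$, and a child $c$ of $u$, define
$$X_c=\sqrt v\big(\sqrt\lambda\,\xi_u+\sqrt{1-\lambda}\,\xi_c\big).\tag{8}$$
For a leaf $i$, let $M_i$ be the sum of the $m$ increments on its path. Then $M_i$ is standard Gaussian for every $\lambda$. The learner selects the increments when $\lambda=1$, and the other agent selects them when $\lambda=0$.

Let $h_0,\dots,h_k$ be nonconstant smooth functions with bounded derivatives and $|h_j|\le1-2\chi$, for some $\chi>0$. For $b=\pm1$, define laws $\mathcal D_j^b$ on arrays indexed by $\mathbb L^j$ recursively.

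- $\mathcal D_0^b$ is the single entry $b$.
- For $\mathcal D_{j+1}^b$, draw the field $M$ with $\lambda=(1+b)/2$. Draw conditionally independent bits $x_i\in\{\pm1\}$ with means $h_j(M_i)$. Below each leaf $i$, place an independent array with law $\mathcal D_j^{x_i}$.

Let $Z$ be standard Gaussian and $\bar h_j=(1+h_j)/2$. Starting from $c_0=0$ and $G_0=B$, set
$$c_{j+1}=c_j+G_j\mathbb E\bar h_j(Z),\qquad G_{j+1}=\ln\mathbb Ee^{G_j\bar h_j(Z)}-G_j\mathbb E\bar h_j(Z).$$
Each $\bar h_j$ can approximate the indicator of a half-line of any Gaussian measure. By (4) and continuity, for any $\eta>0$ we can fix the $h_j$, independently of $H$, so that
$$G_{k+1}\ge\varphi^{\circ(k+1)}(B)-\eta.\tag{9}$$

**Lemma 3 (Values).** Under $\mathcal D^b_{k+1}$, the following hold with probability $1-o(1)$.

(i) At the root of every level-$j$ subarray generated from a bit $x$, the optimal target value is $c_j+G_j\mathbf 1\{x=1\}+O(1/H)$.

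(ii) If $b=-1$, every policy leaves the first layer at a leaf $I$ with $\Pr(x_I=1)\le\mathbb E\bar h_k(Z)+O(1/H)$.

*Proof.* Consider one layer, and give its leaves the ideal values $G_j\mathbf 1\{x_i=1\}$. At an internal node, let $y$ be the sum of the increments already selected, and let $r$ be the number still to be selected. Assign that node the ideal value
$$\ln\mathbb Ee^{G_j\bar h_j(y+\sqrt{rv}Z)}\quad\text{if }\lambda=1,\qquad G_j\mathbb E\bar h_j(y+\sqrt{rv}Z)\quad\text{if }\lambda=0.$$
At each node, one of two cases holds. Either all children have the node's ideal value, or their ideal values are bounded and conditionally i.i.d., and the node's ideal value is their population mean or log-mean-exp, according to who moves.

Since $d\ge H^6$, Hoeffding's inequality bounds the error of one backup by $H^{-2}$, except with probability $2e^{-cH^2}$. All layers together have at most $2^H$ nodes, so these bounds hold simultaneously with probability $1-o(1)$. Both backups commute with adding constants and are nonexpansive in the maximum norm. Summing the errors over at most $H$ depths proves (i).

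When $\lambda=0$, all children of a learner node have equal ideal values. The same estimate then holds with log-mean-exp replaced by the maximum. Dividing by $G_k>0$ gives (ii). $\blacksquare$

### C. Lower Bound

Write $\mathsf h^2(P,P')=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2$. The total variation distance is at most $\mathsf h$.

Consider one layer whose bits $x_i$ have means $h(M_i)$, where $h$ is one of the $h_j$. A *probe* is a deterministic adaptive procedure with at most $H^{k+2}$ rounds. In round $t$ it selects a leaf $i_t$ and a weight $w_t\in[H^{-k},5]$, and then observes a binary outcome. Given the bits, each partial transcript $\omega$ must have probability
$$\nu(\omega)\prod_i\big(1+\beta_i(\omega)x_i\big),\qquad|\beta_i|\le1.\tag{10}$$
Initially all $\beta_i$ are zero. Round $t$ may change only $\beta_{i_t}$, and by at most $\sqrt{w_t}$. Let $\bar w=\sum_tw_t$, and let $\mathbb P_\lambda$ be the transcript law under (8).

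**Lemma 4 (One Layer).** Every probe satisfies
$$\mathsf h^2(\mathbb P_0,\mathbb P_1)\le\frac{C\ell^6}{m}\big(\mathbb E_0\bar w+\mathbb E_1\bar w\big).$$

This lemma is proved in the Appendix. Its weights may be very small, which is what allows the layers to be composed.

**Lemma 5 (Nested Layers).** Let $0\le j\le k+1$, and let $\bar{\mathbb E}$ denote expectation under $\frac12(\mathcal D_j^{1}+\mathcal D_j^{-1})$. Suppose a deterministic adaptive procedure reads a possibly random number $n\le H^{k+1}$ of distinct entries. Then its two transcript laws satisfy
$$\mathsf h^2\le\theta_j\,\bar{\mathbb E}n,\qquad\theta_j=C_j(\ell^6/m)^j,$$
where $C_j\geq 1$ is a constant. For $j\ge1$, if the procedure finally also observes one first-layer bit $x_I$ of its choice, the bound increases by at most $C\ell^6/m$.

*Proof.* For $j=0$, take $\theta_0=2$. Assume the bound at some level $j\le k$, and consider a procedure at level $j+1$.

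Let $\tau_i$ be the entries read so far in subarray $i$, and set
$$\beta_i=\frac{\mathcal D_j^{1}(\tau_i)-\mathcal D_j^{-1}(\tau_i)}{\mathcal D_j^{1}(\tau_i)+\mathcal D_j^{-1}(\tau_i)}.$$
Then (10) holds. Let $\delta_t$ be the larger absolute change in $\beta_{i_t}$ over the two possible answers in round $t$. The weights $w_t=\delta_t^2+H^{-k}$ make the procedure a probe.

Fix the first-layer field and all subarrays except the $i$th. The $n_i$ reads in subarray $i$ now form a deterministic procedure at level $j$. Under the equal mixture at that level, $\beta_i$ is a martingale. Each answer has conditional probability at least $\chi$, since entries are independent given the last-layer fields; for $j=0$ the probability is $1/2$. Therefore
$$\chi\,\bar{\mathbb E}\sum_{t:i_t=i}\delta_t^2\le\bar{\mathbb E}\beta_i^2\le\mathsf h^2\le\theta_j\bar{\mathbb E}n_i.$$
The middle inequality uses $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$.

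The actual conditional law of subarray $i$ has density in $[2\chi,2]$ relative to the equal mixture. Change measure, sum over $i$, and use $H^{-k}\le\theta_j$. This gives
$$\mathbb E_\lambda\bar w\le(1+\chi^{-2})\,\theta_j\,\mathbb E_\lambda n.$$
Lemma 4 completes the induction. Observing $x_I$ is one further round, which moves $\beta_I$ to $\pm1$ and can be given weight $4$. $\blacksquare$

*Proof of Theorem 1(b).* Follow any algorithm with budget $N$ until the real trajectory leaves the first layer, at leaf $I$. Until then, reading an entry takes at least $H/2$ calls along that entry's own corridor. The number $n$ of entries read thus satisfies $\mathbb En\le2N$ for every array. Truncating at $H^{k+1}$ reads, with $I$ arbitrary after truncation, changes probabilities by $o(1)$.

Fix the algorithm's randomness and the other agent's real moves, which are independent of the array. Apply Lemma 5 with the final observation of $x_I$, and then average over the fixed randomness. The total variation distance between the laws of $x_I$ under $b=1$ and $b=-1$ is at most
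$$C\sqrt{N(\ell^7/H)^{k+1}+\ell^7/H}+o(1)=o(1).$$
By Lemma 3(ii), it follows that $\Pr(x_I=1)\le\mathbb E\bar h_k(Z)+o(1)$ under $b=1$ as well.

The first layer pays no reward, and KL costs are nonnegative. By Lemma 3(i), the algorithm's value, averaged over $\mathcal D^1_{k+1}$, is at most
$$c_k+G_k\mathbb E\bar h_k(Z)+o(1)=c_{k+1}+o(1).$$
The optimal value averages $c_{k+1}+G_{k+1}+o(1)$. Some array therefore gives regret at least $G_{k+1}-o(1)$. Apply (9) and let $\eta\to0$. $\blacksquare$

### D. Consequences

**Corollary 1 (Exact Horizon Exponent).** For $\epsilon>0$, let $k^*=\min\{k\ge0:\varphi^{\circ(k+1)}(B)\le\epsilon\}$.

(i) For $a\ge0$, limiting regret at most $\epsilon$ is attainable with some budget $H^{a+o(1)}$ if and only if $a\ge k^*$.

(ii) For fixed $B$ and $\epsilon\to0$, $k^*=\log_2\ln(1/\epsilon)+O(1)$. For fixed $\epsilon$ and $B\to\infty$, $k^*=(1+o(1))B/\ln B$.

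(iii) Theorem 1, (i) and (ii) also hold for maximizing (1) without a reference solution, when the total reward lies in a known interval of length $B$.

In particular, for any fixed $B>0$, neither problem has an algorithm whose number of calls is polynomial in both $H$ and $1/\epsilon$.

*Proof.* Part (i) follows from Theorem 1(a) with $k=k^*$ and, when $k^*\geq1$, Theorem 1(b) with $k=k^*-1$.

For (ii), use $0<\varphi(x)<x$ together with $\varphi(x)=x^2/8+O(x^4)$ near zero and $\varphi(x)=x-\ln x-1+o(1)$ at infinity.

For (iii), planning is a task with base policy $\bar\pi$, so the upper bound applies. The hard environments have $\pi_{\rm old}=\bar\pi$ and total reward in $\{0,B\}$, so the lower bound applies. $\blacksquare$

For example, take $B=4$. The limiting regrets for $a$ in $(0,1)$, $(1,2)$, $(2,3)$ and $(3,4)$ are approximately $1.67$, $0.336$, $0.0141$ and $2.5\times10^{-5}$.

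**Remark 1 (Finite Depth and Higher Order).** The proof of (b) uses the budget only to limit the number of entries read. For $k=0$, a method that propagates at most $H/2$ stages beyond the current state reads none during the first layer. In the worst case it does no better than direct transfer, however many calls it makes.

For small $B$, we have $\varphi^{\circ j}(B)\sim8(B/8)^{2^j}$. Fourth-order regret, which is the order given by an exact first-order policy sensitivity, is therefore optimal for all budgets $H^a$ with $1<a<2$.

## V. Conclusion

We determined the limiting minimax regret of regularized adaptation as a function of the amount of model propagation. Each factor of the horizon in the budget buys exactly one application of $\varphi$, and the range-reduction algorithm attains this rate.

*Limitations:* The results concern the regularized objective and unrestricted policies, whereas [1] studies a local optimum in a parametric class. The limit takes $H\to\infty$ with $B$ and $k$ fixed, and the constants grow quickly with both. The pathwise range $B$ can be conservative when large accumulated effects are rare. The shape of the transition inside the polylogarithmic windows, and the effect of an inexact reference critic, remain open.

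## Appendix: Proof of Lemma 4

Assume that the probe has at least one round and, for now, that $\bar w\le m$ always. We first bound its Fisher information. For $0<\lambda<1$, we claim
$$\mathcal I(\lambda):=\sum_\omega\frac{(\partial_\lambda\mathbb P_\lambda(\omega))^2}{\mathbb P_\lambda(\omega)}\le\frac{C\ell^6v}{\lambda(1-\lambda)}\,\mathbb E_\lambda\bar w.\tag{11}$$

Identify each node with the set of leaves below it, and call it *visited* if it contains some $i_t$. Given the field, $\omega$ has probability $\nu(\omega)F$, where $F=\prod_iF_i$ and $F_i=1+\beta_ih(M_i)\ge2\chi$. Define
$$f_i=\frac{\beta_ih'(M_i)}{F_i},\qquad e_i=\frac{\beta_ih''(M_i)}{F_i}.$$
These vanish at unvisited leaves. For a set $S$ of leaves, put $f(S)=\sum_{i\in S}f_i$, $e(S)=\sum_{i\in S}e_i$, and $w(S)=\sum_{t:i_t\in S}w_t$. For a function $a$ on leaves, put $f(a)=\sum_ia(i)f_i$.

**Step 1: Concentration.** Let $\mathcal G$ be the event on which:

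- $|\xi|\le\ell$ at every visited node;
- $|f(S)|,|e(S)|\le\ell\sqrt{w(S)}$ whenever $S$ is a visited node, or a visited node minus one visited child.

We show that $\Pr(\mathcal G^c)\le H^Ce^{-c\ell^2}$.

Before a node is first visited, the likelihood does not involve its $\xi$. That variable is therefore standard Gaussian at the first visit. At most $H^C$ nodes are visited, so a union bound handles the first condition.

The probabilities (10) are consistent under extension of the transcript. By multilinearity, this consistency persists for all real $x_i$. Differentiating it in $x_i$ at $x=h(M)$ shows that $\beta_i/F_i$ is a martingale given the field. Its increment in round $t$ is at most $C\sqrt{w_t}$ in absolute value, and it vanishes unless $i=i_t$.

Fix a depth $r$ and rounds $t_1\le t_2$, allowing $t_2=\infty$. Let $u$ be the depth-$r$ ancestor of $i_{t_1}$, and let $c$ be the depth-$(r+1)$ ancestor of $i_{t_2}$. Select the rounds $t\ge t_1$ with $i_t\in u$, except those with $t\ge t_2$ and $i_t\in c$. This selection is predictable. Taking $t_1$ and $t_2$ to be first-visit times recovers every required set $S$, and there are at most $H^C$ selections.

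For each selection, Azuma's inequality with predictable increment bounds gives
$$\Pr\big(|f(S)|\ge x,\ w(S)\le y\big)\le2e^{-cx^2/y},$$
and likewise for $e(S)$. A union bound over the selections and over the $O(\ell)$ dyadic ranges of $w(S)\in[H^{-k},m]$ proves the claim.

**Step 2: Coordinates chosen from the transcript.** Fix a complete transcript $\omega$. At each visited odd-depth node $u$, choose a child $u^*$ of largest weight $w(u^*)$. Call the other children *light*. Rotate $(\xi_u,\xi_{u^*})$ to
$$\xi'_u=\sqrt\lambda\,\xi_u+\sqrt{1-\lambda}\,\xi_{u^*},\qquad\xi''_u=\sqrt{1-\lambda}\,\xi_u-\sqrt\lambda\,\xi_{u^*}.$$
The new coordinates are again independent standard Gaussians. For light $c$,
$$X_{u^*}=\sqrt v\,\xi'_u,\qquad X_c=\sqrt v\Big(\lambda\xi'_u+\sqrt{\lambda(1-\lambda)}\,\xi''_u+\sqrt{1-\lambda}\,\xi_c\Big).\tag{12}$$
Dots will denote $\lambda$-derivatives with these coordinates held fixed, and $\mathsf E$ will denote Gaussian expectation with $\omega$ held fixed.

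Since $\mathbb P_\lambda(\omega)=\nu(\omega)\mathsf EF$, the Cauchy–Schwarz inequality gives $\mathcal I\le\sum_\omega\nu(\omega)\mathsf E[\dot F^2/F]$. Differentiating $\ln F$ twice gives
$$\dot F^2/F=\ddot F+F\sum_i\big(f_i^2\dot M_i^2-f_i\ddot M_i-e_i\dot M_i^2\big).$$
The coordinates depend on $\omega$, but each choice represents the same function $\mathbb P_\lambda(\omega)$. Hence
$$\sum_\omega\nu(\omega)\mathsf E\ddot F=\partial_\lambda^2\sum_\omega\mathbb P_\lambda(\omega)=0.$$

Let $A_{ij}=\operatorname{Cov}(\dot M_i,M_j)$ and $D_{ij}=\operatorname{Cov}(\ddot M_i,M_j)$. Because $\operatorname{Var}M_i=1$ for all $\lambda$, we have $A_{ii}=0$ and $D_{ii}=-\operatorname{Var}\dot M_i$. With $\partial_i=\partial/\partial M_i$, Gaussian integration by parts gives
$$\mathsf E[\ddot M_i\,\partial_iF]=\sum_jD_{ij}\,\mathsf E\,\partial_j\partial_iF,$$
$$\mathsf E[\dot M_i^2\,\partial_i^2F]=\operatorname{Var}(\dot M_i)\,\mathsf E\,\partial_i^2F+\mathsf E\Big(\sum_jA_{ij}\partial_j\Big)^2\partial_i^2F.$$
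The multiples of $\mathsf E\,\partial_i^2F$ cancel when these are added. Therefore $\mathcal I\le\mathbb E_\lambda[T_1-T_2-T_3]$ under the joint law of field and transcript, where
$$T_1=\sum_if_i^2\dot M_i^2,\qquad T_2=\sum_{i\ne j}D_{ij}f_if_j,$$
$$T_3=\sum_ie_i\Big[\Big(\sum_jA_{ij}f_j\Big)^2+\sum_jA_{ij}^2(e_j-f_j^2)\Big].$$

**Step 3: Bounds on the three terms.** Let $\mathcal E$ list all visited light children $c$, and all sets $u\setminus u^*$ of positive weight. Any two members are nested or disjoint. Put $\hat E=c$ for $E=c$, and $\hat E=u$ for $E=u\setminus u^*$.

Passing to a light child at least halves the weight. Each visited leaf therefore belongs to at most $2\log_2(mH^k)\le C\ell$ members. Consequently,
$$\sum_{E\in\mathcal E}w(E)\le C\ell\bar w,\qquad\sum_{E\in\mathcal E}w(\hat E)\le2m\bar w.\tag{13}$$

Work on $\mathcal G$. Only light increments contribute to $\dot M_i$, so (12) gives $\dot M_i^2\le C\ell^4v/(\lambda(1-\lambda))$ at visited leaves. Also $\sum_if_i^2\le\ell^2\bar w$. Thus
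$$T_1\le\frac{C\ell^6v\bar w}{\lambda(1-\lambda)}.$$

For light children $c,c'$ of the same node $u$, (12) gives
$$\operatorname{Cov}(\dot X_c,X_{u^*})=v,\qquad\operatorname{Cov}(\dot X_c,X_{c'})=\tfrac v2\mathbf 1\{c\ne c'\},$$
$$\operatorname{Cov}(\ddot X_c,X_{u^*})=0,\qquad\operatorname{Cov}(\ddot X_c,X_{c'})=-\frac{v}{4\lambda(1-\lambda)}-\frac{v\,\mathbf 1\{c=c'\}}{4(1-\lambda)}.$$
Increments belonging to different nodes $u$ are independent. On visited leaves, $D$ is therefore a combination of the matrices $\mathbf 1_E\mathbf 1_E^\top$, with coefficients of size at most $v/(\lambda(1-\lambda))$. By (13),
$$|T_2|\le\frac{v}{\lambda(1-\lambda)}\sum_E\Big(f(E)^2+\sum_{i\in E}f_i^2\Big)\le\frac{C\ell^3v\bar w}{\lambda(1-\lambda)}.$$

Similarly, $A_{ij}=\sum_{E\ni i}a_E(j)$ and $A_{ij}^2=\sum_{E\ni i}a'_E(j)$, where
$$a_{u\setminus u^*}=v\mathbf 1_{u^*}+\tfrac v2\mathbf 1_{u\setminus u^*},\qquad a_c=-\tfrac v2\mathbf 1_c,$$
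$$a'_{u\setminus u^*}=v^2\mathbf 1_{u^*}+\tfrac{v^2}4\mathbf 1_{u\setminus u^*},\qquad a'_c=-\tfrac{v^2}4\mathbf 1_c.$$
The formula for $A_{ij}^2$ holds because only the last common ancestor of $i$ and $j$ contributes to $A_{ij}$. It follows that
$$T_3=\sum_{E,E'}e(E\cap E')f(a_E)f(a_{E'})+\sum_Ee(E)\sum_ja'_E(j)(e_j-f_j^2).$$
On $\mathcal G$,
$$|f(a_E)|\le2v\ell\sqrt{w(\hat E)},\qquad\Big|\sum_ja'_E(j)(e_j-f_j^2)\Big|\le2v^2\ell^2\big(1+\sqrt{\bar w}\big)\sqrt{w(\hat E)}.$$
Only nested pairs contribute to the double sum, and each $E$ is contained in at most $C\ell$ members. Cauchy–Schwarz, (13) and $\bar w\le m=1/v$ now give
$$|T_3|\le Cv^2\ell^4\big(1+\sqrt{\bar w}\big)\sum_E\sqrt{w(E)w(\hat E)}\le C\ell^5v\bar w.$$

Outside $\mathcal G$, each of the three terms is at most $H^C(1+\max\xi^2)/(\lambda(1-\lambda))$ in absolute value. The maximum is over at most $2^H$ Gaussians, so $\mathbb E\max\xi^4\le CH^2$. By Step 1 and Cauchy–Schwarz, $\mathcal G^c$ contributes at most $H^Ce^{-c\ell^2}/(\lambda(1-\lambda))$. This is absorbed because $\bar w\ge H^{-k}$, and (11) follows.

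**Step 4: Integration in $\lambda$.** Take an arbitrary probe. Stop it just before the first round that would raise its weight above $w_*=m/\ell^6$. Let $\bar w'$ be the weight of the stopped probe, and put $y(\lambda)=\mathbb E_\lambda\bar w'$. Applying (11) to the stopped probe gives
$$|y'(\lambda)|\le\sqrt{\mathcal I(\lambda)\,w_*\,y(\lambda)}\le\frac{C\,y(\lambda)}{\sqrt{\lambda(1-\lambda)}}.$$
The function $(\lambda(1-\lambda))^{-1/2}$ is integrable, and $\mathbb P_\lambda$ is continuous on $[0,1]$. Hence $y(\lambda)\le Cy(0)$. The Hellinger distance between the stopped laws at $\lambda=0$ and $\lambda=1$ is then at most
$$\tfrac12\int_0^1\sqrt{\mathcal I(\lambda)}\,d\lambda\le C\sqrt{\ell^6v\,\mathbb E_0\bar w}.$$
The transcripts that were cut short add at most $\mathbb P_0(\bar w>w_*)+\mathbb P_1(\bar w>w_*)$ to $\mathsf h^2$. By Markov's inequality, this is at most $\ell^6v(\mathbb E_0\bar w+\mathbb E_1\bar w)$. $\blacksquare$
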